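# Minimax Rates for Robust Gaussian Mean Estimation with Short and Long Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who inspects $N$ Gaussian observations and replaces $k$ of them leaves $h=N-k$ intact. Peng and Neykov showed that a point estimator can exploit only $N-2k$. We ask how many guesses it takes to recover the difference. For a list of fixed length $L$ and any star-shaped constraint, their local entropy formula holds with effective sample size $h\wedge((L+1)h-N)$. Thus two guesses suffice near the breakdown point $1/2$.

When the clean fraction $\alpha=h/N$ is small, even very long lists fail. In $\mathbb R^n$, with $L\le e^n$, the effective sample size is of order $\alpha h$ throughout the range
$$2/\alpha\le L\le \exp\big(h^{1/(20\log_2(2/\alpha))}\big).$$
For $L\ge e^h$ it is of order $h\wedge\log L/\log(e/\alpha)$. The lower bounds turn an error-correcting code into one data set that contains an exactly Gaussian sample for every codeword. We also show that local entropy does not determine the risk of long lists.

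## 1 Introduction

Adversarial corruption costs more observations than it destroys. For Gaussian mean estimation under a star-shaped constraint, Peng and Neykov (2026) proved that the entropy term of the minimax risk is that of a clean sample of size $N-2k$. Their adversary draws one decoy mean from a posterior distribution and plants data that support it as well as the truth.

This attack has an obvious weakness: the statistician can report both means. It is then natural to ask whether the lost samples are only the price of giving a single answer. If so, a moderately long list should perform like an oracle that knows which observations are clean. We show that this is true near $k=N/2$. We also show that it fails when most observations are corrupted, even for lists whose length is exponential in a power of $N$.

### 1.1 Problem Setup

**Definition 1.1 (List Estimation under Adversarial Corruption).** Let $\tilde X_1,\dots,\tilde X_N$ be i.i.d. $\mathcal N(\mu,\sigma^2I_n)$ with $\mu\in K\subseteq\mathbb R^n$. A possibly randomized adversary $\mathcal C$ knows $\mu$, the sample and the estimator. It replaces at most $k$ observations, producing $X_{1:N}$. The estimator, which may use private randomness, returns a set $\hat{\mathcal L}\subset\mathbb R^n$ of at most $L$ points. The minimax risk is
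$$\mathfrak M_L=\mathfrak M_L(K):=\inf_{\hat{\mathcal L}}\ \sup_{\mu\in K}\ \sup_{\mathcal C}\ \mathbb E\,\operatorname{dist}\big(\mu,\hat{\mathcal L}(X_{1:N})\big)^2 .$$

We write $h:=N-k$ and $\alpha:=h/N$. Throughout, $N/4\le k<N$, so corrupted observations may be in the majority.

### 1.2 Notation

The set $K$ is star-shaped if it contains a point that is joined to all its other points by segments in $K$. Its diameter is $d\in[0,\infty]$. We write $B(x,r)$ for a closed Euclidean ball, $\Phi$ for the standard normal distribution function, and $\bar X_S$ for the average of the observations indexed by $S$. An $h$-set is a subset of $[N]=\{1,\dots,N\}$ of size $h$.

Fix a constant $c\ge2$. Let $M^{\rm loc}(r,c)$ be the largest size of an $r/c$-separated subset of $K\cap B(\nu,r)$, maximized over $\nu\in K$. The critical radius at sample size $t$ is
$$\delta^*(t):=\sup\{r\ge0:\ tr^2/\sigma^2\le\log M^{\rm loc}(r,c)\}.$$
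Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $c$. A subscript $L$ allows them to depend on $L$ as well.

### 1.3 Related Work

Local entropy bounds go back to Le Cam (1973) and Birgé (1983). Prasadan and Neykov (2026) obtained the robust rate for star-shaped sets away from breakdown. Peng and Neykov (2026), the closest work to ours, covered all $k<N/2$. Hammami (2026) treated anisotropic noise on balls, and Chen, Sridharan and Steurer (2025) gave algorithms near breakdown. These papers all concern $L=1$.

List-decodable mean estimation was introduced by Charikar, Steinhardt and Valiant (2017). For Gaussians and sufficiently large samples, Diakonikolas, Kane and Stewart (2018) showed that $O(1/\alpha)$ guesses give error $O(\sigma\sqrt{\log(1/\alpha)})$. Our upper bound follows their principle that many large plausible subsets must overlap. Chen, Compton, Kane and Li (2025) showed that, when the adversary only adds points, longer lists of dimension-free size reduce this error. We study what longer lists do to the sampling term, which depends on the dimension. We know of no earlier lower bound above the clean rate for lists of superpolynomial length.

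Our attack borrows several ideas. Codes with local constraints are due to Tanner (1981). Creating one point for each local pattern follows Feige et al. (1996). Codes spanned by minors were studied by Beelen, Ghorpade and Høholdt (2010), and Golowich (2023) used low-rank matrices to build expanding systems of subspaces. To our recollection, Mao (2026) uses curves to obtain expanding sets of directions along which many functions are affine. We regard that device as prior work and prove the version we need. The conditioning argument in Lemma 2.4 is the one used by Raghavendra and Tan (2012).

### 1.4 Contributions and Organization

Our main contribution is a reduction from codes to attacks on exactly Gaussian data. It gives matching lower bounds for lists of stretched-exponential and exponential length. We also extend the formula of Peng and Neykov to every fixed list length, and show that no formula based on local entropy can hold uniformly in $L$.

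Section 2 states the results and the main lemmas. Section 3 describes what remains open. Appendix A collects preliminary facts, Appendices B and C prove the lower and upper bounds, and Appendix D proves Theorem 2.3.

## 2 Main Results

**Theorem 2.1 (Short Lists).** Let $K$ be star-shaped and put $N_L:=h\wedge\big((L+1)h-N\big)$. If $N_L\ge1$, then
$$\mathfrak M_L\asymp_L\Big(\delta^*(N_L)^2\vee\sigma^2\log\frac{eN}{N_L}\Big)\wedge d^2 .$$
If $N_L\le0$, then $\mathfrak M_L\asymp_L d^2$.

Since $N_1=N-2k$, this contains the theorem of Peng and Neykov for $k\ge N/4$. A list of length $L$ moves their transition to $k/N=L/(L+1)$. The next theorem is our main result. Its constants do not depend on $L$ or $\alpha$.

**Theorem 2.2 (Long Lists).** Let $K=B(0,R)\subseteq\mathbb R^n$ with $0<R\le\infty$, and let $2/\alpha\le L\le e^n$. Put $\kappa_\alpha:=1/(20\log_2(2/\alpha))$. Then
$$\mathfrak M_L\asymp\Big(\frac{\sigma^2n}{N_{\rm eff}}\vee\sigma^2\log\frac e\alpha\Big)\wedge R^2,
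\qquad
N_{\rm eff}=\begin{cases}\alpha h,&\log L\le h^{\kappa_\alpha},\\[1mm] h\wedge\dfrac{\log L}{\log(e/\alpha)},&\log L\ge h.\end{cases}$$

Increasing the list from $2/\alpha$ to $\exp(h^{\kappa_\alpha})$ points therefore improves the risk by at most a universal factor. In the second regime, a constant fraction of the clean observations becomes usable exactly when $\log L\gtrsim h\log(e/\alpha)$. This is the order of $\log\binom Nh$, the cost of listing every candidate clean set. Some restriction like $L\le e^n$ is needed, since longer lists can simply cover a ball more finely.

**Theorem 2.3 (Local Entropy Does Not Determine the Risk).** Let $\alpha$ be below a sufficiently small universal constant. Let $h\ge\alpha^{-2}$, let $p\ge h\log(e/\alpha)$ be an integer, and put $L=\lceil e^{\alpha h}\rceil$. Let $K_1=\mathbb R^p$, and let $K_2$ be the set of $1$-sparse vectors in dimension $\lceil e^p\rceil$. Both sets satisfy $\log M^{\rm loc}(r,c)\asymp p$ for all $r>0$, but
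$$\mathfrak M_L(K_2)\asymp\frac{\sigma^2p}{\alpha h},\qquad \mathfrak M_L(K_1)\lesssim\sqrt\alpha\,\log\frac e\alpha\cdot\frac{\sigma^2p}{\alpha h}.$$

### 2.1 Examples

**Two Guesses at the Breakdown Point.** Let $K$ be the set of $s$-sparse vectors with $s\le n/8$, whose local entropy is of order $s\log(en/s)$. For $N=2k+1$,
$$\mathfrak M_1\asymp\sigma^2\Big(s\log\frac{en}s\vee\log N\Big),\qquad \mathfrak M_2\asymp\sigma^2\Big(\frac{s\log(en/s)}N\vee1\Big).$$
The second guess removes both the loss of samples and the logarithmic divergence.

**Sample Size and Running Time.** Let $K=\mathbb R^n$, fix a small $\alpha$, and let $n$ be large. Suppose we want risk $O(\sigma^2\log(e/\alpha))$. With $\lfloor e^n\rfloor$ guesses, $N\asymp n/(\alpha\log(e/\alpha))$ observations suffice. With at most $\exp(n^{\kappa_\alpha/2})$ guesses, one needs
$$N\gtrsim\frac{n}{\alpha^2\log(e/\alpha)} .$$
Indeed, bound (B.1) below forces $h\gtrsim n/\log(e/\alpha)$, and then the first regime of Theorem 2.2 applies. An algorithm must write down its list, so this lower bound holds unconditionally for all algorithms running in time $\exp(n^{\kappa_\alpha/2})$.

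### 2.2 Lower Bound

For short lists we draw $L$ posterior decoys that share one block of observations, as Peng and Neykov do with one decoy. Each decoy also needs observations of its own, so this attack does not scale to long lists. There, every observation must serve many decoys, while the observations of each decoy remain exactly i.i.d. Gaussian. The following structure makes this possible.

**Definition 2.1 (Local Code).** Let $\Omega$ be a finite set of *sites*. Let $V$ be a finite collection of *views*, each a $w$-tuple $v=(v_1,\dots,v_w)$ of sites, with repetitions allowed. For $g:\Omega\to\mathbb R$ put $Pg(v):=w^{-1}\sum_ig(v_i)$. A set $\mathcal F$ of maps from $\Omega$ to a finite alphabet is a $(J,\tau)$*-local code* if:

1. on each view, the members of $\mathcal F$ show at most $J$ distinct patterns;
2. every $g$ of mean zero satisfies $\mathbb E_{v\in V}\,Pg(v)^2\le\tau^{-1}\,\mathbb E_{x\in\Omega}\,g(x)^2$;
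3. distinct members of $\mathcal F$ differ on at least a quarter of the sites.

**Lemma 2.1 (From Codes to Attacks).** Let $K=B(0,R)$ and $L\le e^n$. Suppose there is a $(J,\tau)$-local code with $|V|\le h$, $J\le1/(2\alpha)$ and $|\mathcal F|\ge4L$. Then
$$\mathfrak M_L\gtrsim\frac{\tau\sigma^2n}{h}\wedge R^2 .$$

The attack has one observation for each view and pattern. A codeword selects one observation from each view. The selected observations are correlated, but their covariance is the same for every codeword. One shared Gaussian correction therefore gives all codewords independent noise at once.

The corrupted positions are fixed in advance, so the bound also holds for an adversary that only adds points after seeing the clean ones. To reach effective sample size $\alpha h$, we need a very large code with $\tau\asymp J$.

**Lemma 2.2 (Determinant Codes).** For every integer $\ell\ge3$ and every $u\in\{1,2,4,\dots\}$, there is a $(2^{\ell+1},2^{\ell-1})$-local code with
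$$|V|\le2^{10u(\ell+3)}\qquad\text{and}\qquad|\mathcal F|\ge4\exp(2^u).$$

### 2.3 Upper Bound

The upper bounds in Theorems 2.1 and 2.2 come from one estimator.

**Lemma 2.3 (Overlap Bound).** Let $K$ be star-shaped and let $1\le t\le h$ be an integer. Suppose that among any $L+1$ $h$-sets, some two share at least $t$ elements. Then
$$\mathfrak M_L\lesssim\Big(\delta^*(t)^2\vee\sigma^2\log\frac{eN}t\Big)\wedge d^2 .$$

For Theorem 2.3 we improve on this in $\mathbb R^p$ by using inner products between observations.

**Lemma 2.4 (Packing of Centroids).** Fix points $x_1,\dots,x_N$ and a family of $M$ $h$-sets with $\log M\ge8\log(e/\alpha)$. Suppose each set has empirical covariance at most $\Lambda I$. Suppose also that their centroids lie in a ball of squared radius $\Lambda\sqrt h$ and have pairwise squared distances at least $D$. Then
$$D\le160\,\Lambda\log(e/\alpha)\sqrt{h/\log M}.$$

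## 3 Discussion

The samples lost near $k=N/2$ are recovered by a second guess. When $\alpha$ is small, a factor of order $1/\alpha$ is lost even with stretched-exponentially many guesses.

Two questions remain open. First, we do not determine the risk in $\mathbb R^n$ for $h^{\kappa_\alpha}<\log L<h$. Theorem 2.3 shows that, in high dimension, improvement has begun by $\log L=\alpha h$. By Lemma 2.1, local codes with $\tau\asymp J$ and $\log|\mathcal F|$ proportional to $|V|$ would extend the first regime to lists exponential in $N$, for fixed $\alpha$.

Second, our lower bound for general star-shaped sets has constants that depend on $L$. The lower bounds of Theorem 2.2 extend to any $K$ containing a $p$-dimensional ball, with $p$ in place of $n$, by filling the other coordinates with independent noise. We do not know whether $\delta^*(\alpha h)^2$ is the correct entropy term for every star-shaped $K$ when $L=\lceil2/\alpha\rceil$ and $\alpha\to0$.

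## References

- Beelen, P., Ghorpade, S. and Høholdt, T. (2010). Affine Grassmann codes. *IEEE Trans. Inform. Theory* 56.
- Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.
- Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. *STOC*.
- Chen, H., Sridharan, D. N. and Steurer, D. (2025). Outlier-robust mean estimation near the breakdown point via sum-of-squares. *SODA*; arXiv:2411.14305.
- Chen, Z., Compton, S., Kane, D. and Li, J. (2025). High-accuracy list-decodable mean estimation. arXiv:2511.17822.
- Diakonikolas, I., Kane, D. and Stewart, A. (2018). List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*.
- Feige, U., Goldwasser, S., Lovász, L., Safra, S. and Szegedy, M. (1996). Interactive proofs and the hardness of approximating cliques. *J. ACM* 43.
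- Garcia, A. and Stichtenoth, H. (1996). On the asymptotic behaviour of some towers of function fields over finite fields. *J. Number Theory* 61.
- Golowich, L. (2023). From Grassmannian to simplicial high-dimensional expanders. *FOCS*.
- Hammami, A. (2026). Minimax robust mean estimation under anisotropic Gaussian noise and star-shaped constraints. arXiv:2612.01712.
- Johnson, S. (1962). A new upper bound for error-correcting codes. *IRE Trans. Inform. Theory* 8.
- Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.
- Mao, S. (2026). Abelian Cayley high-dimensional expanders with polylogarithmic degree. Preprint (cited from memory; no result from it is used).
- Marcus, A., Spielman, D. and Srivastava, N. (2018). Interlacing families IV: Bipartite Ramanujan graphs of all sizes. *SIAM J. Comput.* 47.
- Peng, T. and Neykov, M. (2026). Minimax rates for robust Gaussian mean estimation near the breakdown point under constraints. arXiv:2610.36283.
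- Prasadan, A. and Neykov, M. (2026). Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints. arXiv:2412.03832.
- Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Tanner, R. M. (1981). A recursive approach to low complexity codes. *IEEE Trans. Inform. Theory* 27.

## Appendix A: Useful Properties

By rescaling, we take $\sigma=1$ in all proofs. We use three facts about star-shaped sets, recorded in Peng and Neykov (2026, Lemma A.1):

- $M^{\rm loc}(r,c)$ is nonincreasing in $r>0$.
- $M^{\rm loc}(r,c)\le(1+2c)^n$.
- $K$ contains a segment of length $d/3$, or segments of every length if $d=\infty$.

The function $\delta^*$ is nonincreasing, and the first two facts give
$$\delta^*(t/a)\le\sqrt a\,\delta^*(t)\quad(a\ge1),\qquad\delta^*(t)^2\lesssim n/t. \tag{A.1}$$

**Lemma A.1 (Simulation).** Let $(\mu,\tilde X,Y)$ be jointly distributed, with $\tilde X$ a clean sample given $\mu$. Let $E$ be the event that $\mu\in K$ and that $Y$ agrees with $\tilde X$ in at least $h$ positions. For every estimator, $\mathbb E[\operatorname{dist}(\mu,\hat{\mathcal L}(Y))^2\mathbf 1_E]$ is at most its worst-case risk.

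*Proof.* The adversary draws $Y$ from its conditional law given $(\mu,\tilde X)$. It submits $Y$ if this is within budget, and otherwise changes nothing. Average the resulting risk over $\mu\in K$. ∎

**Lemma A.2 (Coupling).** For an integer $1\le t\le3N/4$, put $\Delta_t:=2\Phi^{-1}(1-t/(2N))$. Then $\Delta_t^2\asymp\log(eN/t)$. Clean samples from finitely many means on a segment of length at most $\Delta_t$ can be coupled so that, with probability at least $1/2$, they all agree in at least $t$ positions.

*Proof.* The first claim is the standard Gaussian tail estimate. At each point of $\mathbb R^n$, the Gaussian density is minimized over means on the segment at an endpoint. The minimum of the densities therefore has integral at least $2\Phi(-\Delta_t/2)=t/N$. Couple the observations to agree with this probability, independently across positions. A $\mathrm{Binomial}(N,t/N)$ variable has median $t$. ∎

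## Appendix B: Proof of Lower Bounds

### B.1 Short Lists

Put $t=N_L\vee0$. Then $Lt\ge(L+1)h-N$, that is,
$$t+(L+1)(h-t)\le N.$$
Suppose $L+1$ clean samples all agree in $t$ positions. Keep these positions and give each sample $h-t$ further positions of its own. This produces one data set $Y$ that agrees with every sample in at least $h$ positions.

If the $L+1$ means are $r$-separated, any list of $L$ points misses one of them by at least $r/2$. Summing Lemma A.1 over the means gives the following principle: if agreement and $r$-separation hold together with probability at least $1/2$, then $\mathfrak M_L\ge r^2/(8(L+1))$.

When $t=0$, equally spaced means on a segment of $K$ give $\mathfrak M_L\gtrsim_Ld^2$. Assume now that $t\ge1$.

**Contamination Component.** Place the means equally on a segment of length $\Delta_t\wedge d/3$. Lemma A.2 gives $\mathfrak M_L\gtrsim_L\log(eN/t)\wedge d^2$.

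**Entropy Component.** Put $a=L(L+1)$ and $\rho=\delta^*(t)/2$. If $t\rho^2<2a$, then $\delta^*(t)^2<8a$ and the contamination component suffices. Otherwise let $r=\rho/\sqrt a$. By monotonicity, some ball of radius $r$ contains an $r/c$-separated subset of $K$ of size $M$, where
$$\log M\ge t\rho^2=atr^2\ge2a.$$
Draw $\mu_0$ uniformly from this subset, and let $Z$ consist of $t$ clean observations from $\mu_0$. Draw $\mu_1,\dots,\mu_L$ independently from the posterior given $Z$. Each pair $(\mu_j,Z)$ has the same law, so $Z$ extends to a clean sample from each $\mu_j$.

We have $I(\mu_j;Z)\le tr^2/2$. For $i\ne j$, Fano's inequality gives
$$\mathbb P(\mu_i=\mu_j)\le\frac{tr^2/2+\log2}{\log M}\le\frac1a .$$
There are $a/2$ pairs, so the means are distinct with probability at least $1/2$. Hence $\mathfrak M_L\gtrsim_L\delta^*(t)^2$. This proves the lower bound in Theorem 2.1. ∎

### B.2 From Codes to Attacks

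**Lemma B.1 (Gaussian Decoys).** Let $K=B(0,R)$, $L\le e^n$ and $8n\theta^2\le R^2$. Suppose a data set $Y$ and means $\mu_1,\dots,\mu_{4L}$ are jointly distributed so that:

1. each $\mu_f$ has law $\mathcal N(0,\theta^2I_n)$;
2. for $f\ne f'$, the difference $\mu_f-\mu_{f'}$ has law $\mathcal N(0,v_{ff'}I_n)$ with $v_{ff'}\ge\theta^2/2$;
3. for each $f$, the entries of $Y$ on some fixed $h$-set are i.i.d. $\mathcal N(\mu_f,I_n)$ given $\mu_f$.

Then $\mathfrak M_L\gtrsim n\theta^2$.

*Proof.* Put $r=\theta\sqrt n/300$. Call $f$ good if $\mu_f\in K$ and every other mean is farther than $r$ from $\mu_f$. Markov's inequality gives $\mathbb P(\mu_f\notin K)\le1/8$. Since $\mathbb P(\chi_n^2\le xn)\le(ex)^{n/2}$, the second requirement fails with probability at most
$$4e^n(2e/300^2)^{n/2}\le1/8 .$$
The expected number of good indices is thus at least $3L$. A list point lies within $r/2$ of at most one good mean, so
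$$\sum_f\mathbb E\big[\operatorname{dist}(\mu_f,\hat{\mathcal L}(Y))^2\mathbf 1\{\mu_f\in K\}\big]\ge2L\cdot r^2/4 .$$
By condition 3, we can complete $h$ entries of $Y$ to a clean sample from $\mu_f$. Lemma A.1 then bounds each of the $4L$ terms by the worst-case risk. ∎

*Proof of Lemma 2.1.* Keep exactly $4L$ codewords. Repeat all views equally often, so that their number $H$ satisfies $h\le H<2h$. This preserves Definition 2.1.

Regard $P$ as an $H\times|\Omega|$ matrix and put $P_0=P-|\Omega|^{-1}\mathbf 1\mathbf 1^\top$. Then $P_0\mathbf 1=0$, and $P_0=P$ on vectors of mean zero. Hence $\|P_0\|^2\le H/(\tau|\Omega|)$. Set
$$\theta^2=\frac\tau H\wedge\frac{R^2}{8n},\qquad\Gamma=I_H-\theta^2|\Omega|\,P_0P_0^\top\succeq0 .$$
For every site $x$ and letter $a$, draw an independent vector $g_{x,a}\sim\mathcal N(0,\theta^2|\Omega|I_n)$. Independently, draw centered Gaussian vectors $(\xi_v)_{v\in V}$ with joint covariance $\Gamma\otimes I_n$.

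For each view $v$ and each pattern $(a_1,\dots,a_w)$ that occurs on it, create the observation
$$Y_{v,a_1,\dots,a_w}=\frac1w\sum_{i=1}^wg_{v_i,a_i}+\xi_v .$$
This uses at most $JH\le N$ positions. Fill the rest with zeros. For $f\in\mathcal F$, define
$$\mu_f=\frac1{|\Omega|}\sum_{x\in\Omega}g_{x,f(x)} .$$
Then $\mu_f\sim\mathcal N(0,\theta^2I_n)$. If $f$ and $f'$ differ on a fraction $\rho\ge1/4$ of the sites, then $\mu_f-\mu_{f'}\sim\mathcal N(0,2\rho\theta^2I_n)$.

It remains to check condition 3 of Lemma B.1. Fix $f$, and let $G$ be the matrix with rows $g_{x,f(x)}$, which are i.i.d. The $H$ observations that carry the patterns of $f$ are the rows of
$$PG+\xi=\mathbf 1\mu_f^\top+(P_0G+\xi).$$
Since $P_0\mathbf 1=0$, the Gaussian matrix $P_0G+\xi$ is independent of $\mu_f$. Its covariance is
$$(\theta^2|\Omega|P_0P_0^\top+\Gamma)\otimes I_n=I_H\otimes I_n.$$
These observations are therefore i.i.d. $\mathcal N(\mu_f,I_n)$ given $\mu_f$, and Lemma B.1 applies. ∎

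### B.3 Construction of the Code

We use the following theorem of Garcia and Stichtenoth (1996). For a prime power $q$, there is a tower of function fields $\mathbb F_{q^2}(x)=T_1\subset T_2\subset\cdots$ with constant field $\mathbb F_{q^2}$ such that:

- each step is Galois of degree $q$;
- $T_i$ has genus at most $q^i$;
- $q^2-q$ rational places of $T_1$ split completely in every $T_i$.

*Proof of Lemma 2.2.* Put $q=2^{\ell+3}$ and $Q=q^2$.

**Step 1: A curve.** There is a function field over $\mathbb F_Q$ with genus at most $u$ and at least $(q-1)u$ rational places. For $u<q$, take $T_1$.

For $u\ge q$, note that the Galois groups of the steps are $2$-groups. Some $T_i$ therefore has a subfield $F$ of degree $u/q$ over $T_1$. Complete splitting gives $F$ at least $(q-1)u$ rational places. Since $[T_i:F]=q^i/u$, the Hurwitz formula gives $\operatorname{genus}(F)-1<u$.

Fix one rational place $\mathfrak p_\infty$ and a set $\mathcal P$ of $2^{\ell+2}u$ others. Let $\mathscr R_j$ be the space of functions with a pole of order at most $j$ at $\mathfrak p_\infty$ and no other pole. By Riemann's inequality and the elementary dimension bound,
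$$j+1-u\le\dim\mathscr R_j\le j+1.$$
A nonzero member of $\mathscr R_j$ has at most $j$ zeros.

**Step 2: Rank-one directions.** Choose linearly independent $a_1,\dots,a_u\in\mathscr R_{2u-1}$. Their evaluations on $\mathcal P$ remain independent. After a change of basis, we may assume $a_i(\mathfrak p_j)=\mathbf 1\{i=j\}$ for some $\mathfrak p_1,\dots,\mathfrak p_u\in\mathcal P$. For $\mathfrak p\in\mathcal P$, define the $u\times u$ matrix
$$A_{\mathfrak p}=\big(a_i(\mathfrak p)a_j(\mathfrak p)\big)_{i,j},$$
which has rank at most one. Let the set of sites $\Omega$ be the $\mathbb F_Q$-span of these matrices. It contains all diagonal matrices.

If $\varphi$ is a nonzero linear functional on $\Omega$, then $\mathfrak p\mapsto\varphi(A_{\mathfrak p})$ is the evaluation of a nonzero member of $\mathscr R_{4u-2}$. These values determine $\varphi$. Consequently
$$\dim\Omega\le4u-1,\qquad\mathbb P_{\mathfrak p\in\mathcal P}\big(\varphi(A_{\mathfrak p})=0\big)\le2^{-\ell}.$$

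**Step 3: Views.** Fix an $\mathbb F_2$-subspace $E\subset\mathbb F_Q$ of dimension $\ell$. For each $(x,\mathfrak p,\beta)\in\Omega\times\mathcal P\times\mathbb F_Q$, take the view
$$(x+\beta eA_{\mathfrak p})_{e\in E}.$$
The number of views is at most $Q^{4u}2^{\ell+2}u\le Q^{5u}=2^{10u(\ell+3)}$.

Let $\operatorname{Tr}:\mathbb F_Q\to\mathbb F_2$ be the trace. The characters $\chi_\varphi(x)=(-1)^{\operatorname{Tr}\varphi(x)}$ form an orthonormal basis of the real functions on $\Omega$, and
$$P\chi_\varphi(x,\mathfrak p,\beta)=\chi_\varphi(x)\,\mathbf 1\big\{\operatorname{Tr}(\beta e\varphi(A_{\mathfrak p}))=0\text{ for all }e\in E\big\}.$$
Averaging over $x$ shows that these images are orthogonal. If $\varphi(A_{\mathfrak p})\ne0$, the indicator has mean $2^{-\ell}$ over $\beta$. By Step 2, $\mathbb E(P\chi_\varphi)^2\le2^{1-\ell}$ for every $\varphi\neq0$. This is property 2 of Definition 2.1, with $\tau=2^{\ell-1}$.

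**Step 4: Codewords.** For coefficients $\lambda_I\in\mathbb F_Q$ indexed by the nonempty sets $I\subseteq[u]$, put
$$f_\lambda(x)=\operatorname{Tr}\sum_I\lambda_I\det(x_{I,I}).$$
A determinant is affine along any direction of rank at most one. Thus $e\mapsto f_\lambda(x+\beta eA_{\mathfrak p})$ is an affine map from $E$ to $\mathbb F_2$. There are $2^{\ell+1}$ such maps, which gives property 1.

The map $\lambda\mapsto f_\lambda$ is additive and injective. To see this, take $\lambda\ne0$ and an inclusion-minimal $I$ with $\lambda_I\ne0$. On diagonal matrices with entries $y_i$ supported on $I$, we have $f_\lambda=\operatorname{Tr}(\lambda_I\prod_{i\in I}y_i)$, which is not identically zero. Therefore
$$|\mathcal F|=Q^{2^u-1}\ge16^{2^u}\ge4\exp(2^u).$$

**Step 5: Distance.** View a nonzero codeword $f$ as a $\{0,1\}$-valued function with mean $\rho>0$. Each entry of a uniform view is a uniform site, so $\mathbb E\,Pf=\rho$. Since $f$ is affine on views, $Pf\in\{0,\frac12,1\}$. By Step 3,
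$$\rho/2\le\mathbb E(Pf)^2\le\rho^2+\rho/\tau .$$
As $\tau\ge4$, this gives $\rho\ge1/4$. The code is closed under addition, so property 3 follows. ∎

### B.4 Long Lists

We now prove the lower bound in Theorem 2.2.

**Contamination Component.** Let $\mu$ be uniform on $B(0,\Delta)$, where $\Delta=\Delta_h\wedge R$. Let $Y$ be a sample from $\mathcal N(0,I_n)$, independent of $\mu$. By Lemma A.2, we can couple $Y$ with a clean sample from $\mu$ so that they agree in $h$ positions with probability at least $1/2$.

By volume, $\hat{\mathcal L}(Y)$ comes within $\Delta/12$ of $\mu$ with probability at most $L\,12^{-n}\le1/4$. Lemma A.1 gives $\mathfrak M_L\gtrsim\log(e/\alpha)\wedge R^2$.

**The Clean Rate.** Put $\theta^2=h^{-1}\wedge R^2/(8n)$ and use the prior $\mathcal N(0,\theta^2I_n)$. Let $Y$ consist of $h$ clean observations padded with zeros, and draw $4L$ means independently from the posterior. The posterior variance is $\theta^2/(1+h\theta^2)\ge\theta^2/2$. Lemma B.1 gives
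$$\mathfrak M_L\gtrsim(n/h)\wedge R^2. \tag{B.1}$$

**The Regime $\log L\le h^{\kappa_\alpha}$.** If $\alpha>1/32$, then (B.1) suffices. Otherwise put $\ell=\lfloor\log_2(1/\alpha)\rfloor-2\ge3$ and $b=\log_2(2/\alpha)\ge\ell+3$.

Since $L\ge64$, we have $h^{1/(20b)}\ge\log L>2$, so $\log_2h>20b$. Let $u$ be the largest power of two with $10ub\le\log_2h$. Then $u>\log_2h/(20b)$, and hence $2^u\ge h^{\kappa_\alpha}\ge\log L$.

The code of Lemma 2.2 now satisfies
$$|V|\le h,\qquad|\mathcal F|\ge4L,\qquad J\le\frac1{2\alpha},\qquad\tau\ge\frac1{16\alpha}.$$
Lemma 2.1 gives $\mathfrak M_L\gtrsim n/(\alpha h)\wedge R^2$.

**The Regime $\log L\ge h$.** Put $\tau_0=h\log(e/\alpha)/\log L\le\log(e/\alpha)$. If $\tau_0<162$, then (B.1) suffices. Otherwise let
$$\ell=\lfloor\log_2(1/\alpha)\rfloor-1\ge\log(e/\alpha),\qquad w=\lfloor\tau_0/54\rfloor\in[3,\ell].$$

Marcus, Spielman and Srivastava (2018) proved that, for every $h$ and $w\ge3$, there is a $w$-regular bipartite multigraph on $h+h$ vertices whose nontrivial eigenvalues are at most $2\sqrt{w-1}$ in absolute value. Take one side as the sites, and the neighborhoods of the other side as the views. Property 2 then holds with $\tau=w/4$.

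Use an alphabet of size $A=2^{\lfloor\ell/w\rfloor}$, so that a view has at most $A^w\le1/(2\alpha)$ patterns. A Hamming ball of radius $h/4$ contains at most $2^{0.82h}(A-1)^{h/4}\le A^{5h/6}$ words. Greedy selection therefore gives a code with property 3 and
$$\log|\mathcal F|\ge\frac h6\log A\ge\frac{h\ell}{18w}\ge3\log L\ge\log(4L).$$
Lemma 2.1 gives $\mathfrak M_L\gtrsim(\tau_0n/h)\wedge R^2$. Together with (B.1), this is the required bound. ∎

## Appendix C: Proof of Upper Bounds

*Proof of Lemma 2.3.* Put $r_0^2=2\delta^*(t)^2\vee\log(eN/t)$ and $\eta=2r_0$. Then
$$tr_0^2\ge1,\qquad\binom Nt\le e^{tr_0^2},\qquad M^{\rm loc}(r,c)\le e^{tr_0^2}\ \text{ for all } r\ge r_0 .$$
Let $\mathcal G$ be a maximal $\eta$-separated subset of $K$. Let $\psi(y)$ be the point of $\mathcal G$ nearest to $y$, with ties broken in a fixed order. Define
$$W=\max_{|A|=t}\big\|\psi(\bar{\tilde X}_A)-\mu\big\|.$$

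We first bound $W$. Choose $\nu_0\in\mathcal G$ within $\eta$ of $\mu$. Repeatedly cover the part of $K$ in a ball by balls of half the radius, centered in $K$, until the radius is $\eta/4$. This gives
$$|\mathcal G\cap B(\nu_0,2^{i+1}\eta)|\le e^{(i+3)tr_0^2}.$$
If $\|\nu-\nu_0\|=r\ge4\eta$, a clean average of $t$ observations is at least as close to $\nu$ as to $\nu_0$ with probability at most $e^{-tr^2/32}$. Summing over dyadic shells and over $A$ gives, for $j\ge4$,
$$\mathbb P\big(W>(2^j+1)\eta\big)\le\sum_{i\ge j}e^{(i+4-4^i/8)tr_0^2}\le2e^{-4^jtr_0^2/16}. \tag{C.1}$$
In particular, $\mathbb EW^4\lesssim r_0^4$.

We now define the estimator. For each $h$-set $S$, form
$$C_S=\{\psi(\bar X_A):A\subseteq S,\ |A|=t\}$$
from the observed data. Scan the $h$-sets in increasing order of $\operatorname{diam}C_S$. Select a set if it shares fewer than $t$ elements with every set selected before it. By hypothesis, at most $L$ sets are selected. Output one point of $C_S$ for each of them.

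Let $S^*$ be an uncorrupted $h$-set, so that $C_{S^*}\subseteq B(\mu,W)$. Some selected set $S$, possibly $S^*$ itself, shares at least $t$ elements with $S^*$ and has $\operatorname{diam}C_S\le2W$. Then $C_S$ meets $C_{S^*}$, so its output point is within $3W$ of $\mu$. All output points lie in $K$, so the error is also at most $d$. ∎

**Counting Overlaps.** We use the bound of Johnson (1962). Given $h$-sets $S_0,\dots,S_L$, apply Cauchy–Schwarz to the number of sets containing each index. This gives
$$\sum_{i\ne j}|S_i\cap S_j|\ge\frac{(L+1)^2h^2}N-(L+1)h .$$
Hence some two of the sets share at least
$$\frac{\alpha\big((L+1)h-N\big)}L \tag{C.2}$$
elements.

*Upper bound in Theorem 2.1.* If $N_L\le0$, output any point of $K$. Otherwise $\alpha>1/(L+1)$, so (C.2) is at least $N_L/(L(L+1))$. Apply Lemma 2.3 with $t$ equal to the ceiling of (C.2), and use (A.1). ∎

*Upper bound in Theorem 2.2.* For $L\ge2/\alpha$, (C.2) is at least $\alpha h/2$. Lemma 2.3 with $t=\lceil\alpha h/2\rceil$, together with (A.1), settles the first regime.

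For the second regime, take $t=1\vee\lfloor N_{\rm eff}\rfloor$. If $h$-sets pairwise share fewer than $t$ elements, no $t$-subset lies in two of them. Their number is then at most $\binom Nt/\binom ht$. This equals $1/\alpha\le L$ when $t=1$, and is at most $(e/\alpha)^t\le L$ otherwise. So Lemma 2.3 applies. Since $h\le\log L\le n$,
$$\log(eN/t)\le\log(e/\alpha)+n/t .$$
As $t\ge N_{\rm eff}/2$, the claim follows from (A.1). ∎

*Proof of Lemma 2.4.* Write $b=\log(e/\alpha)$. Let $m_S$ and $\Sigma_S$ denote the centroid and empirical covariance of a set $S$. Draw $S$ uniformly from the family, and then draw $T_1,T_2,\dots$ independently and uniformly from $S$.

The conditional entropies $e_j=H(T_{j+1}\mid T_{1:j})$ lie in $[\log h,\log N]$. By exchangeability,
$$e_j-e_{j+1}=I(T_{j+1};T_{j+2}\mid T_{1:j}).$$
Put $j_0=\lfloor\log M/(8b)\rfloor\ge\log M/(16b)$. By telescoping, some $0\le j<j_0$ satisfies
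$$I(T_{j+1};T_{j+2}\mid T_{1:j})\le\frac{16b^2}{\log M},\qquad I(S;T_{1:j})\le jb\le\frac{\log M}8 . \tag{C.3}$$

Let $v$ be the trace of the conditional covariance of $m_S$ given $T_{1:j}$. Let $S'$ be an independent draw from the posterior of $S$. Fano's inequality gives $\mathbb P(S'=S)\le1/2$, so
$$\mathbb Ev=\tfrac12\mathbb E\|m_S-m_{S'}\|^2\ge D/4.$$

Now condition on $T_{1:j}$, and translate the points so that $m_S$ has conditional mean zero. Then $\|m_S\|^2\le4\Lambda\sqrt h$. Since $\Sigma_S$ has rank at most $h$,
$$\|\Sigma_S+m_Sm_S^\top\|_F\le5\Lambda\sqrt h .$$
Let $\pi$ be the conditional law of $(T_{j+1},T_{j+2})$, and let $\pi_0$ be the product of its marginals. The function $F(i,i')=\langle x_i,x_{i'}\rangle$ has mean $v$ under $\pi$ and mean zero under $\pi_0$. Its second moments under the two laws are
$$\mathbb E\|\Sigma_S+m_Sm_S^\top\|_F^2\qquad\text{and}\qquad\|\mathbb E(\Sigma_S+m_Sm_S^\top)\|_F^2,$$
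and both are at most $25\Lambda^2h$. By Cauchy–Schwarz and the bound $\sum(\sqrt\pi-\sqrt{\pi_0})^2\le{\rm KL}(\pi\|\pi_0)$,
$$v=\sum F\,(\sqrt\pi+\sqrt{\pi_0})(\sqrt\pi-\sqrt{\pi_0})\le10\Lambda\sqrt{h\,{\rm KL}(\pi\|\pi_0)} .$$
Average over $T_{1:j}$ and use (C.3). This gives $D/4\le40\Lambda b\sqrt{h/\log M}$. ∎

## Appendix D: Proof of Theorem 2.3

For $K_1$, volume comparison gives $2^p\le M^{\rm loc}(r,c)\le(1+2c)^p$. For $K_2$, in dimension $n=\lceil e^p\rceil$, we have $n\le M^{\rm loc}(r,c)\le(1+2c)n$. Both local entropies are therefore of order $p$. Note also that $\log L\ge\alpha h\ge1/\alpha$.

### D.1 The Sparse Set

The upper bound follows from Lemma 2.3 with $t=\lceil\alpha h/2\rceil$.

For the lower bound, fix $h$ disjoint groups of $\lfloor1/\alpha\rfloor$ positions. Form independent $h$-sets $S_1,\dots,S_{4L}$ by choosing a uniform position from each group. Each pairwise overlap is binomial with mean at most $2\alpha h$. By the Chernoff bound, it exceeds $s:=15\alpha h$ with probability at most $e^{-s}$. A union bound lets us fix sets whose overlaps are all at most $s$.

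Draw distinct coordinates $i_1,\dots,i_{4L}$ uniformly. Let $\mu_f$ be $r$ times the $i_f$-th basis vector, where $r^2=p/(2s)$. With independent $Z_x\sim\mathcal N(0,I_n)$, put
$$Y_x=\sum_{f:\,x\in S_f}\mu_f+Z_x,\qquad x\in[N].$$

Given $i_f$, the array $Y_{S_f}$ is a clean sample from $\mu_f$ plus an independent random shift $\Theta$. The shift is supported on $4L-1$ uniformly chosen columns among the other $n-1$. Each column has squared norm at most $sr^2=p/2$.

Let $\Theta'$ be an independent copy of $\Theta$, and let $U$ be the number of columns chosen by both. The chi-square divergence of $Y_{S_f}$ from the clean law satisfies
$$1+\chi^2=\mathbb Ee^{\langle\Theta,\Theta'\rangle}\le\mathbb Ee^{pU/2}\le\Big(1+\frac{4L}{n-1}e^{p/2}\Big)^{4L}\le\exp\big(32L^2e^{-p/2}\big).$$
Here we bounded the hypergeometric moment generating function by the binomial one. Since $L\le2e^{\alpha h}$ and $p\ge h\ge\alpha^{-2}$, the total variation distance is at most $1/4$ for small $\alpha$.

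For each $f$, we can therefore couple $Y$ with a clean sample from $\mu_f$ so that they agree on $S_f$ with probability at least $3/4$. Any list is at distance less than $r/\sqrt2$ from at most $L$ of the means. Summing Lemma A.1 over $f$ gives
$$4L\,\mathfrak M_L(K_2)\ge(3L-L)\,r^2/2 .$$
Thus $\mathfrak M_L(K_2)\gtrsim p/(\alpha h)$.

### D.2 The Full Space

First run the estimator of Lemma 2.3 with list length $L_0=\lceil2/\alpha\rceil$ and $t=\lceil\alpha h/2\rceil$. Call its output points *centers*. One center is within $3W$ of $\mu$. In the notation of that proof,
$$r_0^2\lesssim\frac p{\alpha h}\le\frac p{\sqrt h},\qquad tr_0^2\ge p.$$

An $h\times p$ standard Gaussian matrix has operator norm greater than $4\sqrt p$ with probability at most $e^{-2p}$. There are at most $(e/\alpha)^h\le e^p$ $h$-sets. By (C.1), outside an event of probability at most $3e^{-p}$, we have $W\le34r_0$ and
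$$\frac1h\sum_{i\in S}(\tilde X_i-\mu)(\tilde X_i-\mu)^\top\preceq\frac{16p}hI\qquad\text{for all }h\text{-sets }S .$$
Set $\Lambda=Cp/h$ with $C$ sufficiently large. On this good event, an uncorrupted $h$-set has covariance at most $\Lambda I$. Its centroid is within squared distance $\Lambda$ of $\mu$, and within squared distance $\Lambda\sqrt h$ of some center.

Put $M=\lceil\sqrt L\rceil$ and $D=161\Lambda\log(e/\alpha)\sqrt{h/\log M}$. For each center, consider the $h$-sets whose covariance is at most $\Lambda I$ and whose centroid is within squared distance $\Lambda\sqrt h$ of that center. Add a maximal $\sqrt D$-separated family of their centroids to the list.

For small $\alpha$ we have $\log M\ge8\log(e/\alpha)$, so Lemma 2.4 shows that each family has fewer than $M$ members. The whole list, centers included, has at most $L_0M\le L$ points.

On the good event, the squared error is at most $2D+2\Lambda$. On its complement, the squared error is at most $9W^2$. By Cauchy–Schwarz, the complement contributes $O(r_0^2e^{-p/2})=O(\Lambda)$ to the risk. Since $\log M\ge\alpha h/2$,
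$$\mathfrak M_L(K_1)\lesssim\frac ph\cdot\frac{\log(e/\alpha)}{\sqrt\alpha},$$
which completes the proof. ∎
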